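# Bayesian Uncompressed Mixed-Effects Models: Posterior Normality and Exact Efficiency in Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional linear mixed-effects models are usually fitted after replacing the random effects covariance by a proxy or a random compression. We study the posterior distribution that makes no such replacement. The numbers of random effects, subjects, and observations per subject grow proportionally, so the number of covariance parameters has the order of the sample size $N$. The designs have independent Gaussian entries, and the covariance is arbitrary apart from a bound on its eigenvalues.

For a fixed sparse signal among $p=e^{o(N)}$ fixed effects, we use a spike-and-slab prior and an orthogonally invariant covariance prior with enough mass near the true spectrum. The posterior then selects the true model and is asymptotically Gaussian with variance $\Delta/N$, where $\Delta$ solves an explicit scalar equation. Its credible intervals for the signals have nominal coverage, and $\Delta$ is the local asymptotic minimax variance. A message passing algorithm approximates this posterior to any fixed accuracy in total variation, in time linear in the size of the data. For $s$-sparse signals with $s=o(p)$ and $s\log(p/s)=o(N)$, the minimax squared error, in probability, is $\{2+o(1)\}\Delta s\log(p/s)/N$. Unless the limiting spectrum is a point mass, $\Delta$ lies strictly between the variances obtained with the true covariance and with the best isotropic proxy.

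Keywords: Bernstein–von Mises theorem; message passing; minimax constant; mixed model; singular value shrinkage

## 1 Introduction

### 1.1 Setup

A linear mixed-effects model describes $n$ subjects, each measured $m$ times, by
$$
y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad b_i\sim\mathcal N(0,\Sigma),\qquad \epsilon_i\sim\mathcal N(0,\tau^2I_m),\qquad i=1,\dots,n. \tag{1}
$$
Here $X_i\in\mathbb R^{m\times p}$ and $Z_i\in\mathbb R^{m\times q}$ are design matrices, the $b_i$ and $\epsilon_i$ are independent, and $N=nm$. The target is the fixed effects vector $\beta$. The $q(q+1)/2$ entries of $\Sigma$ are nuisance parameters.

Sarkar, Khare and Srivastava (2025) identify $\Sigma$ as the obstacle to Bayesian computation when $q$ is large. Their compressed mixed-effects (CME) model replaces the Cholesky factor of $\Sigma/\tau^2$ by $S^\top\Gamma R$. The matrices $S$ and $R$ are Gaussian sketches, and only the small $k_1\times k_2$ matrix $\Gamma$ is sampled. They compare this model with an oracle that knows $\Sigma$. Their simulations take $n=36$, $q=14$, and $m\in\{4,8,12\}$, which gives 105 covariance parameters for 144 to 432 observations.

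These dimensions suggest the regime $n\asymp m\asymp q$, in which we answer three questions. What would the posterior be without compression? How close to the oracle can any method come? Can that accuracy be reached at low computational cost?

### 1.2 Prior Literature on Mixed Models

Frequentist methods for large $p$ commonly fix a proxy for $\Sigma$, usually a multiple of the identity (Fan and Li, 2012; Bradic et al., 2020; Li et al., 2022). Yue et al. (2024) extend this approach to $q>m$ and to overlapping designs. These papers provide convergence rates and valid tests or intervals, but not the smallest attainable variance under a large unstructured $\Sigma$. Zhou and Zhang (2026) recover oracle efficiency from a consistently learned covariance of fixed dimension. Xie and Johnstone (2026) estimate large variance component matrices by shrinkage.

The closest Bayesian result is that of Jeong and Ghosal (2021). They prove selection consistency and a Bernstein–von Mises theorem for sparse mixed models with fixed $q$, using contraction of the nuisance posterior. Sarkar et al. (2025) show that the CME prediction risk vanishes when $p=o(N)$ and the variance of the entries of $Z_i$ decays rapidly. They give no result on selection or coverage.

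### 1.3 Prior Literature on Matrix Denoising and Sensing

Optimal spectral shrinkage of large matrices is developed by Ledoit and Péché (2011) and Pourkamali et al. (2023), and for rectangular matrices by Troiani et al. (2022). The shrinkage rule in Lemma A.4 is the one found in the last paper. Erba et al. (2024) use it within approximate message passing (Donoho et al., 2009) to recover a matrix from dense random measurements. Xu et al. (2025) prove the corresponding mutual information formulas under a uniform central limit condition on the measurements.

Our recursion is of this type, but each measurement in (1) involves only one column of the unknown matrix. Those papers also concern average errors for the matrix itself. The posterior of $\beta$ depends on changes of order one in a log-likelihood of order $N$, and we study it under a fixed true covariance.

### 1.4 Our Contributions

We prove three results, all for independent Gaussian designs, proportional $n,m,q$, and a covariance with bounded eigenvalues.

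First, Theorem 3.1 gives selection consistency and a Bernstein–von Mises theorem for the uncompressed posterior when the signal is fixed and sparse. To our knowledge, it is the first such theorem for a mixed model with order $N$ covariance parameters. It also shows that the posterior of $\beta$ can be approximated in linear time without sampling $\Sigma$.

Second, Theorem 3.2 shows that the posterior variance constant $\Delta$ gives the exact limits of inference, sparse prediction, and selection.

Third, Proposition 3.3 compares $\Delta$ with existing weighting schemes. The oracle variance is in general unattainable, isotropic proxies can lose an arbitrarily large factor, and low-dimensional random compression is asymptotically equivalent to ordinary least squares.

## 2 Bayesian Uncompressed Mixed-Effects Models

### 2.1 Model

We keep the likelihood (1). For a constant $L>1$, let
$$
\Theta=\{(\Sigma,\tau^2):\ 0\preceq\Sigma\preceq LI_q,\ \ 1/L\le\tau^2\le L\}.
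$$
The prior on $(\Sigma,\tau^2)$ is supported on $\Theta$ and is invariant under $\Sigma\mapsto O\Sigma O^\top$ for orthogonal $O$. A default choice has Haar eigenvectors, independent uniform eigenvalues on $[0,L]$, and a uniform $\tau^2$. Independently of these,
$$
\beta_j\overset{\text{iid}}{\sim}(1-p^{-A})\,\delta_0+p^{-A}\pi_0,\qquad j=1,\dots,p, \tag{2}
$$
where $A>1$ and $\pi_0$ is a bounded, continuous, positive density. We write $\Pi(\cdot\mid y)$ for the marginal posterior of $\beta$.

### 2.2 Fixed Effects Selection and Prediction

Stack the responses into $y\in\mathbb R^N$ and the $X_i$ into $X\in\mathbb R^{N\times p}$. We identify $\mathbb R^N$ with $\mathbb R^{m\times n}$. Put
$$
B=(b_1,\dots,b_n),\qquad \mathcal ZB=(Z_1b_1,\dots,Z_nb_n),\qquad \mathcal Z^*r=(Z_1^\top r_1,\dots,Z_n^\top r_n).
$$
For arrays of the same shape, $[P,Q]$ is the average of their entrywise products, and $|P|^2=[P,P]$. The unnormalized Euclidean norm is $\|\cdot\|$.

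Within the algorithm, set $\alpha=m/q$, $c=q/n$, and $\gamma=\min(c,1)$. Let $Y\in\mathbb R^{q\times n}$ have singular value decomposition $\sqrt n\sum_{j\le\min(n,q)}x_ju_jv_j^\top$. For an odd function $f$, define $f(Y)=\sqrt n\sum_jf(x_j)u_jv_j^\top$. Let $\mu_Y$ be the empirical distribution of the numbers $\pm x_j$, and define
$$
\mathcal D_\mu(f)=|1-c|\int\frac{f(x)}x\,d\mu(x)+\gamma\iint\frac{f(x)-f(x')}{x-x'}\,d\mu(x)\,d\mu(x'),
$$
with the ratios extended by continuity. Finally, let $\phi_j(x)=\sin(2j\arctan x)$.

> **Algorithm 1: Spectral approximation of the uncompressed posterior**
>
> The inputs are the data, an integer $K$, and a sparse pilot estimate $\hat\beta$.
>
> 1. Set $r^0=y-X\hat\beta$ and $\hat B^0=0$.
> 2. For $\ell=0,\dots,K-1$:
>    - (a) Set $Y^\ell=\hat B^\ell+\alpha^{-1}\mathcal Z^*r^\ell$ and $\mu=\mu_{Y^\ell}$.
>    - (b) Let $g=\sum_{j\le K}a_j\phi_j$ minimize $\int g^2d\mu-2\mathcal D_\mu(g)+\|a\|^2/K$. Set $f(x)=x-\alpha^{-1}|r^\ell|^2g(x)$.
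>    - (c) Set $\hat B^{\ell+1}=f(Y^\ell)$ and $r^{\ell+1}=r^0-\mathcal Z\hat B^{\ell+1}+\dfrac{\gamma}{\alpha c}\mathcal D_\mu(f)\,r^\ell$.
> 3. Set $\tilde\beta=\hat\beta+X^\top r^K/N$ and $\hat\Delta=|r^K|^2$.
> 4. **Posterior sampling.** Draw $\beta_j\sim\mathcal N(\tilde\beta_j,\hat\Delta/N)$ independently on the support of $\hat\beta$, and set the other entries to zero. Call this law $\hat\Pi_K$.

Step 2(b) is a ridge regression with $K$ coefficients, which minimizes a score matching criterion (Hyvärinen, 2005). The algorithm uses neither $\tau^2$ nor the spectrum of $\Sigma$. Counting a singular value decomposition as $O(q^3)$ operations, its cost for fixed $K$ is $O\{N(p+q)\}$, which is the size of the data.

For posterior approximation, the pilot is least squares on $\{j:|(X^\top y)_j|/N>(\log p/N)^{1/4}\}$. For growing sparsity $s$, the pilot is iterative hard thresholding at level $s$ (Blumensath and Davies, 2009).

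## 3 Theoretical Properties

Let $(\beta_0,\Sigma_0,\tau_0^2)$ be the true parameter. Our first two assumptions describe the dimensions and the design.

**(A1)** As $n\to\infty$, $m/q\to\alpha\in(0,\infty)$ and $q/n\to c\in(0,\infty)$.

**(A2)** The entries of the $X_i$ are $\mathcal N(0,1)$ and those of the $Z_i$ are $\mathcal N(0,1/q)$. They are mutually independent, and independent of the random effects and errors.

This is the design of Sarkar et al. (2025), scaled so that the random effects can contribute a nonvanishing share of the response variance. The next assumption allows singular covariances and places no condition on the eigenvectors.

**(A3)** $(\Sigma_0,\tau_0^2)\in\Theta$, $\tau_0^2$ is fixed, and the eigenvalue distribution of $\Sigma_0$ converges weakly to a law $H$ with mean $\bar\lambda$.

For $t>0$, consider the Marchenko–Pastur law with aspect ratio $c$ and population eigenvalues $\lambda+t$, where $\lambda\sim H$. Let $\varrho_t$ be its density on $(0,\infty)$, and define
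$$
J(t)=(1-c)^2\int\frac{\varrho_t(x)}x\,dx+\frac{4\pi^2c^2}3\int x\,\varrho_t(x)^3\,dx,\qquad M(t)=t-t^2J(t). \tag{3}
$$
The first term is omitted when $c=1$. Lemma A.4 shows that there is a unique positive solution $\Delta$ of
$$
\boxed{\ \Delta=\tau_0^2+M(\Delta/\alpha).\ } \tag{4}
$$

The posterior result needs two more assumptions. Write $\lambda_j(\Sigma)$ for the ordered eigenvalues.

**(A4)** For every $\delta>0$, the prior probability that $|\tau^2-\tau_0^2|\le\delta$ and $\max_j|\lambda_j(\Sigma)-\lambda_j(\Sigma_0)|\le\delta$ is $e^{-o(N)}$.

**(A5)** $p\ge2$ and $\log p=o(N)$. The nonempty support $\mathcal S_0$ of $\beta_0$ and its nonzero values do not change with $n$.

The default prior gives the event in (A4) probability $e^{-O(q)}$. It therefore satisfies (A4) at every true parameter in $\Theta$.

**Theorem 3.1.** *Suppose (A1)–(A5) hold, with the prior of Section 2.1.*

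*(a) For each $K$ there is a constant $\Delta_K$ such that $\hat\Delta\to\Delta_K$ in probability and $\sqrt N(\tilde\beta-\beta_0)_{\mathcal S_0}\Rightarrow\mathcal N(0,\Delta_KI)$. Moreover, $\Delta_K\to\Delta$ as $K\to\infty$.*

*(b) $\Pi(\operatorname{supp}\beta=\mathcal S_0\mid y)\to1$ in probability, and*
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\ \mathbb E\,\big\|\Pi(\cdot\mid y)-\hat\Pi_K\big\|_{\rm TV}=0 .
$$

*Consequently, for $j\in\mathcal S_0$, the posterior median of $\beta_j$ is asymptotically $\mathcal N(\beta_{0j},\Delta/N)$, and equal-tailed credible intervals for $\beta_j$ have asymptotically nominal frequentist coverage.*

The next theorem shows that $\Delta$ cannot be improved, even when $\tau_0^2$ and all eigenvalues of $\Sigma_0$ are known. Let $\mathcal O=\{O\Sigma_0O^\top:O\text{ orthogonal}\}$. Under (A2), $\|\check\beta-\beta\|^2$ is the excess prediction error of an estimator $\check\beta$ for a new subject.

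**Theorem 3.2.** *Suppose (A1)–(A3) hold.*

*(a) Assume (A5), let $j\in\mathcal S_0$, and let $\mathsf w\ge0$ be an even loss that is nondecreasing on $[0,\infty)$. Every estimator sequence satisfies*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup\ \mathbb E\,\mathsf w\{\sqrt N(\check\beta_j-\beta_j)\}\ \ge\ \int\mathsf w\,d\mathcal N(0,\Delta).
$$
*The supremum is over $\Sigma\in\mathcal O$ and over $\beta$ supported on $\mathcal S_0$ with $\|\beta-\beta_0\|\le R/\sqrt N$.*

*In the remaining parts, let $s\ge1$, $p/s\to\infty$, $s\log(p/s)=o(N)$, and $a_N^2=2\Delta\log(p/s)/N$. Fix $\varepsilon\in(0,1)$ and then a sufficiently large $K$. Algorithm 1 uses the hard thresholding pilot with $s$ known. Worst cases are over $\Sigma\in\mathcal O$ and over $\beta$ with $s$ nonzero entries.*

*(b) We have $\inf_{\check\beta}\sup\mathbb P\{\|\check\beta-\beta\|^2\ge(1-\varepsilon)sa_N^2\}\to1$. Soft thresholding $\tilde\beta$ at $(1+\varepsilon)\{2\hat\Delta\log(p/s)/N\}^{1/2}$ gives an estimator with $\sup\mathbb P\{\|\check\beta-\beta\|^2\ge(1+4\varepsilon)sa_N^2\}\to0$.*

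*(c) If all signals have magnitude at least $(1+\varepsilon)a_N$, the $s$ largest entries of $\tilde\beta$ in magnitude recover a fraction $1-o_P(1)$ of the support. If the signals equal $(1-\varepsilon)a_N$, every rule that selects $s$ variables recovers an expected fraction $o(1)$ in the worst case.*

We finally compare $\Delta$ with generalized least squares (GLS) on the true support. Let $\Delta_{\rm or}$ be the positive solution of
$$
x=\tau_0^2+\int\frac{\lambda x}{x+\alpha\lambda}\,dH(\lambda), \tag{5}
$$
and let $\Delta_{\rm iso}$ be the solution when $H$ is replaced by $\delta_{\bar\lambda}$. Below, variance means the variance of the limit law of $\sqrt N$ times a coordinate of the estimation error.

**Proposition 3.3.** *Suppose (A1)–(A3) and (A5) hold.*

*(a) GLS with the true covariance has variance $\Delta_{\rm or}$. GLS with weights $(I+aZ_iZ_i^\top)^{-1}$ and the best fixed $a\ge0$ has variance $\Delta_{\rm iso}$.*

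*(b) Let $k=\max(k_1,k_2)$ satisfy $k^3\log N=o(q)$. Uniformly over $\|\Gamma\|_{\rm op}\le N$, GLS with the CME weights $(I+Z_iS^\top\Gamma RR^\top\Gamma^\top SZ_i^\top)^{-1}$ differs from ordinary least squares by $o_P(N^{-1/2})$. Its variance is $\tau_0^2+\bar\lambda$.*

*(c) If $H$ is not a point mass, then*
$$
\Delta_{\rm or}<\Delta<\Delta_{\rm iso}<\tau_0^2+\bar\lambda .
$$
*If $H=(1-\varpi)\delta_0+\varpi\delta_\lambda$ and $16\varpi(1+\sqrt c)^2\le\alpha<1$, then $\Delta\le2\tau_0^2$ and $\Delta_{\rm iso}\ge(1-\alpha)\varpi\lambda$.*

In the last example, $\Delta_{\rm iso}/\Delta$ is arbitrarily large when $\lambda$ and $L$ are large. All proofs are in the supplementary material.

## 4 Discussion

In the regime studied here, uncertainty about $\Sigma$ affects the limiting posterior of $\beta$ through a single inflation of the variance, from $\Delta_{\rm or}$ to $\Delta$. The uncompressed posterior accounts for this inflation correctly. Algorithm 1 also reduces the covariance problem to a few parameters, as the CME model does. Its parameters describe shrinkage along singular vectors learned from the data, whereas a sketch fixes its directions in advance.

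The results have several limits. They require equal cluster sizes and independent Gaussian designs, which excludes $Z_i=X_i$. They do not cover $q\gg N$, the Horseshoe prior, or inverse Wishart priors. Theorem 3.1 treats a fixed signal, although Theorem 3.2 allows growing sparsity. We give no rate in $n$ or $K$ and report no simulations.

---

# Supplementary Material

## A Proofs of the Theoretical Properties

We write "whp" for "with probability tending to one." An event is *negligible* if its probability is at most $e^{-\kappa N}$ for some $\kappa>0$ and all large $n$. Constants $C$ do not depend on $n$. We use standard Gaussian concentration and singular value bounds, in particular $\max_i\|Z_i\|_{\rm op}\le C$ whp. Let $e=\mathcal ZB+\epsilon$, and let $\psi(\cdot)$ be the map $r^0\mapsto r^K$ of Algorithm 1. Without an argument, $\psi$ means $\psi(e)$.

**Random eigenvectors.** Let $\theta=(\Lambda,\tau^2)$, where $\Lambda$ is diagonal with ordered entries. Write $P_\theta$ for the model with $\Sigma=O\Lambda O^\top$ and $O$ Haar on $SO(q)$, and $p_\theta(e\mid Z)$ for the density of $e$. Replacing every $Z_i$ by $Z_iO$ changes neither the law of the design, nor $\psi$, nor the posterior of $\beta$. We may therefore analyze the algorithm and the posterior under $P_{\theta_0}$, where $\theta_0$ is the true value. A lower bound under $P_{\theta_0}$ also bounds the worst case over $\mathcal O$.

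**Transfer to the posterior.** Let $\bar p(e\mid Z)$ be the prior average of $p_\theta(e\mid Z)$. By (A4) and Lemma A.3,
$$
\bar p(e\mid Z)\ge e^{-o(N)}p_{\theta_0}(e\mid Z)\qquad\text{whp}. \tag{6}
$$
Suppose an event has probability at most $e^{-2\kappa N}$, given the design, when the parameters are drawn from the prior. Integrating its posterior probability over the set where (6) holds gives at most $e^{o(N)-2\kappa N}$. By Markov's inequality, its posterior probability is at most $e^{-\kappa N}$ whp under $P_{\theta_0}$.

We call this the *transfer principle*. It is the usual remaining-mass argument (Ghosal and van der Vaart, 2017). Under (A5) it also holds with $\beta$ unknown, since (2) gives mass $e^{-o(N)}$ to $\{\operatorname{supp}\beta=\mathcal S_0,\ \|\beta-\beta_0\|\le1/N\}$.

The theorems rely on Lemmas A.1 and A.2 and on the auxiliary results of Section A.6. Each auxiliary result uses only those before it in that section.

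### A.1 Proof of Theorem 3.1

Put $T=X^\top\psi/\sqrt N$. Given $(e,Z)$, its entries are independent $\mathcal N(0,|\psi|^2)$. Lemma A.5 gives $|\psi|^2\to\Delta_K$ and $\Delta_K\to\Delta$.

Since $\|X^\top y/N-\beta_0\|_\infty=O_P\{(\log p/N)^{1/2}\}$, the pilot has support $\mathcal S_0$ whp and error $O_P(N^{-1/2})$. Lemmas A.2 and A.3 then give
$$
\sqrt N(\tilde\beta-\beta_0)_{\mathcal S_0}=T_{\mathcal S_0}+o_P(1),\qquad \hat\Delta=|\psi|^2+o_P(1). \tag{7}
$$
This proves (a). For (b), take $K$ large and $\delta>0$ small. The constants $C$ below depend on neither.

*Step 1: localization.* Let $s_N=\lceil\eta N/\log p\rceil$ for a small $\eta>0$. The prior probability of more than $s_N$ nonzero entries is at most $p^{(1-A)s_N}$, which is negligible. Whp, $\|Xv\|^2/N=1+O(\sqrt\eta)$ for all $2s_N$-sparse unit vectors $v$.

Given the parameters and the design, $y-X\beta$ is centered Gaussian with covariance at most $CI$. A net of size $e^{C\eta N}$ shows that, outside a negligible event,
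$$
\sup_v\ v^\top X^\top(y-X\beta)/N\le C\sqrt\eta .
$$
This bound holds at $\beta_0$ under the true law. By the transfer principle, it also holds whp at a posterior draw. Subtracting the two shows that the posterior concentrates on
$$
\mathcal B=\{\beta:\ \|\beta\|_0\le s_N,\ \|\beta-\beta_0\|\le C\sqrt\eta\}.
$$
For small $\eta$, every support in $\mathcal B$ contains $\mathcal S_0$.

*Step 2: the integrated likelihood.* Let $\langle\cdot\rangle$ denote expectation over $(\Sigma,\tau^2,\epsilon)$ under the posterior given $(e,Z)$. This posterior does not involve $X$. Put $w=\epsilon/\tau^2$, $h=\sqrt N(\beta-\beta_0)$, and $u=Xh/\sqrt N$. The likelihood of $\beta$ is proportional to
$$
\mathcal L(h)=\frac{\bar p(e-u\mid Z)}{\bar p(e\mid Z)}=\Big\langle\exp\Big\{u^\top w-\frac{\|u\|^2}{2\tau^2}\Big\}\Big\rangle .
$$
Let $\mathcal L_{\mathcal G}$ be the part of this expectation over
$$
\mathcal G=\big\{\,\big||w|^2-\tau^{-2}\big|\le\delta,\ \ \big|[w,\psi]-1\big|\le\delta\,\big\}. \tag{8}
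$$
By Lemma A.1, $\langle1_{\mathcal G^c}\rangle\le e^{-\kappa N}$ whp.

Given $(\Sigma,\tau^2,e,Z)$, the vector $w$ is $\mathcal N(V^{-1}e,\tau^{-2}I-V^{-1})$, where $V$ is the covariance of $e$. Hence $\langle e^{2u^\top w}\rangle\le\exp(2L\|u\|\|e\|+2L\|u\|^2)$. On $\mathcal B$ we have $\|u\|\le C\sqrt{\eta N}$. For small enough $\eta$, Cauchy–Schwarz gives $0\le\mathcal L-\mathcal L_{\mathcal G}\le e^{-\kappa N/4}$ on $\mathcal B$. We also take $\eta$ so small that $\|u\|^2/\|h\|^2\in[1-\delta,1+\delta]$ there.

Let $s=|\mathcal S_0|$. Divide the unnormalized posterior by $p^{-As}(1-p^{-A})^{p-s}N^{-s/2}=e^{-o(N)}$. The total contribution of $\mathcal L-\mathcal L_{\mathcal G}$ is then $o(1)$.

*Step 3: larger models and tails.* Put $\nu=[w,\psi]/|\psi|^2$. Given $(e,Z,T,w)$, the variable $u^\top w$ is Gaussian with mean $\nu h^\top T$ and variance $\|h\|^2(|w|^2-\nu^2|\psi|^2)$. Replacing $\|u\|^2$ by $(1-\delta)\|h\|^2$ gives an upper bound for $\mathcal L_{\mathcal G}$ on $\mathcal B$. By (8), the conditional mean of this bound given $(e,Z,T)$ is at most $\prod_jl_j(h_j)$, where
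$$
l_j(x)=\exp\Big\{\frac{(1+C\delta)|xT_j|-(1-C\delta)x^2/2}{|\psi|^2}\Big\},\qquad \int l_j\le C\exp\Big\{\frac{(1+C\delta)T_j^2}{2|\psi|^2}\Big\}.
$$
The rescaled mass of all strict supersets of $\mathcal S_0$ is therefore bounded by a variable with conditional mean at most
$$
\prod_{j\in\mathcal S_0}\Big(C\int l_j\Big)\ \Big\{\prod_{j\notin\mathcal S_0}\Big(1+\frac{C}{p^A\sqrt N}\int l_j\Big)-1\Big\}. \tag{9}
$$
For a large enough $C'$, each $\int l_j$ has a bounded conditional moment of order $1/(1+C'\delta)$. Subadditivity of this power gives $\sum_j\int l_j=O_P(p^{1+C'\delta})$. Since $A>1$, (9) is $o_P(1)$ for small $\delta$.

On the support $\mathcal S_0$, the same domination makes the mass of $\{\|h\|>R\}$ arbitrarily small in probability as $R\to\infty$, uniformly in large $K$.

*Step 4: the local limit.* We use a second-moment calculation for random projections, as in Diaconis and Freedman (1984). For $h$ supported on $\mathcal S_0$ with $\|h\|\le R$, let
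$$
\mathcal L^\circ(h)=\big\langle1_{\mathcal G}\,e^{u^\top w-\|h\|^2|w|^2/2}\big\rangle,\qquad \mathcal L^*(h)=\exp\Big\{\frac{h^\top T-\|h\|^2/2}{|\psi|^2}\Big\}.
$$
Then $\mathcal L_{\mathcal G}=e^{O(\delta R^2)}\mathcal L^\circ$, and $\mathbb E_X\mathcal L^\circ\le1$. Let primes denote a second, independent posterior draw. Integrating over $X$ gives
$$
\mathbb E_X(\mathcal L^\circ-\mathcal L^*)^2=\big\langle1_{\mathcal G}1_{\mathcal G'}e^{\|h\|^2[w,w']}\big\rangle-2\big\langle1_{\mathcal G}e^{\|h\|^2[w,\psi]/|\psi|^2}\big\rangle+e^{\|h\|^2/|\psi|^2}.
$$
The integrands are bounded whp. By Lemma A.1, uniformly in $\|h\|\le R$,
$$
\mathbb E_X(\mathcal L^\circ-\mathcal L^*)^2\to e^{\|h\|^2/\Delta}-e^{\|h\|^2/\Delta_K}\qquad\text{in probability}. \tag{10}
$$
This limit vanishes as $K\to\infty$.

On $\{\|h\|\le R\}$ the slab density converges uniformly to a positive constant. The function $\mathcal L^*$ is proportional to the $\mathcal N(T_{\mathcal S_0},|\psi|^2I)$ density, and its integral is bounded below. Choose $R$ large, then $K$ large and $\delta$ small. Steps 1–4 show that the posterior of $h$ is arbitrarily close to this Gaussian law in total variation. Together with (7), this proves (b). The claims about medians and intervals follow from (a) and (b) by letting $K\to\infty$. ∎

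### A.2 Proof of Theorem 3.2

*Part (a).* Apply Steps 2 and 4 above with the prior concentrated at $\theta_0$. Then $\mathcal L(h)$ is the likelihood ratio of the model with Haar eigenvectors. Let $K\to\infty$ and $\delta\to0$ sufficiently slowly with $n$. By (10), for each fixed $h$ supported on $\mathcal S_0$,
$$
\log\mathcal L(h)=\frac{h^\top T}\Delta-\frac{\|h\|^2}{2\Delta}+o_P(1),\qquad T_{\mathcal S_0}\Rightarrow\mathcal N(0,\Delta I).
$$
The model is thus locally asymptotically normal with information $I/\Delta$. The claim is the Hájek–Le Cam local asymptotic minimax bound for such models (van der Vaart, 1998, Chapter 8).

*Upper bounds in (b) and (c).* One step of iterative hard thresholding satisfies
$$
\|\beta^{\rm new}-\beta\|\le2\delta_{3s}\|\beta^{\rm old}-\beta\|+2\max_{|\mathcal S|\le2s}\|X_{\mathcal S}^\top e\|/N,
$$
where $\delta_{3s}=o_P(1)$ is the restricted isometry constant of $X/\sqrt N$. After $O\{\log(N+\|y\|)\}$ steps, the error is $O_P(\sqrt s\,a_N)$. Lemmas A.2 and A.3 give $\hat\Delta=\Delta_K+o_P(1)$ and
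$$
\tilde\beta=\beta+T/\sqrt N+z,\qquad \max_{|\mathcal S|\le s}\|z_{\mathcal S}\|=o_P(\sqrt s\,a_N).
$$
For any fixed $\delta>0$, only $o_P(s)$ entries of $z$ exceed $\delta a_N$ in magnitude, and their norm is $o_P(\sqrt s\,a_N)$. These statements are uniform in $\beta$.

Let $\hat t$ be the threshold in (b), and let $t_0=\{2|\psi|^2\log(p/s)/N\}^{1/2}$. On the support, the soft thresholding error is at most $\sqrt s\,\hat t+o_P(\sqrt s\,a_N)$. Off the support, its $j$th coordinate is whp at most
$$
(|T_j|/\sqrt N-t_0)_++(|z_j|-\varepsilon t_0/2)_+ .
$$
The first terms have a sum of squares with conditional mean $O(s/N)$. The second terms have norm $o_P(\sqrt s\,a_N)$. The squared error is therefore at most $\{(1+\varepsilon)^2\Delta_K/\Delta+o_P(1)\}sa_N^2$, as required.

For (c), take $(\Delta_K/\Delta)^{1/2}<1+\varepsilon/8$. Only $o_P(s)$ null coordinates have $|T_j|/\sqrt N>(1+\varepsilon/4)a_N$. Only $o_P(s)$ signal coordinates have $|T_j|/\sqrt N>\varepsilon a_N/4$. Hence $\{j:|\tilde\beta_j|\ge(1+\varepsilon/2)a_N\}$ differs from the support in $o_P(s)$ indices. So does the set of the $s$ largest entries.

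*Lower bounds in (b) and (c).* Fix $\varepsilon'\in(0,1)$ and put $a=(1-\varepsilon')a_N$. First consider a single Gaussian column $x$ and $y=ax+e$. Let $P$ be the law of $(x,y,Z)$, let $Q$ be the product of the laws of $x$ and $(y,Z)$, and let $\imath=\log dP/dQ$. By the concavity and convergence in Lemma A.6,
$$
\mathbb E_P\,\imath=N\{\mathcal E_n(\tau_0^2+a^2)-\mathcal E_n(\tau_0^2)\}\le\{1+o(1)\}D,\qquad D=\frac{Na^2}{2\Delta}=(1-\varepsilon')^2\log(p/s).
$$

The statistic $x^\top\psi(y)/\|\psi(y)\|$ is standard normal under $Q$. By Lemma A.2, it equals $\{1+o_P(1)\}a(N/\Delta_K)^{1/2}$ under $P$. For any $\delta>0$, taking $K$ large therefore gives events $E$ with $P(E)\to1$ and $Q(E)\le e^{-(1-\delta)D}$. It follows that
$$
P\{\imath\le(1-2\delta)D\}\le P(E^c)+e^{-\delta D}\to0 .
$$
The negative part of $\imath$ has $P$-mean at most one. Combined with the bound on $\mathbb E_P\,\imath$, this forces $\imath/D\to1$ in $P$-probability.

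Now form $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. Put one signal of height $a$ uniformly at random in each block. Fix a block and reveal the signals in all the others. Change measure to the law under which the remaining response is independent of this block's columns. Any data-dependent list of at most $k$ coordinates of the block then contains its signal with probability at most
$$
P\{\imath>(1-\varepsilon')\log(p/s)\}+\frac{k\,(p/s)^{1-\varepsilon'}}{\lfloor p/s\rfloor}=o(1).
$$

For (b), list the $k$ largest entries of $\check\beta$ in magnitude in each block. If the signal position $j$ is missed, the loss in that block is at least $(a-|\check\beta_j|)^2+k\check\beta_j^2\ge a^2k/(k+1)$. This occurs in all but $o_P(s)$ blocks. Take $k$ large and $\varepsilon'$ small.

For (c), take $\varepsilon'=\varepsilon$. At most $s/k$ blocks contain more than $k$ selected variables. The expected fraction recovered is thus at most $1/k+o(1)$, and $k$ is arbitrary. ∎

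### A.3 Proof of Proposition 3.3

(a) Let $V$ be the covariance of $e$ given $Z$. For either choice of block-diagonal weight $W$, the variance is the limit of $N\operatorname{tr}(WVW)/(\operatorname{tr}W)^2$. For $W=V^{-1}$ this is $\lim N/\operatorname{tr}V^{-1}$, which solves the Marchenko–Pastur equation (5). For isotropic weights, rotation invariance of $Z_i$ shows that the limit is unchanged when $\Sigma_0$ is replaced by $\bar\lambda I$. The choice $a=\bar\lambda/\tau_0^2$ is then optimal by Cauchy–Schwarz, and it gives $\Delta_{\rm iso}$.

(b) Let $W_\Gamma$ be the CME weight, and let $P$ project onto the column spaces of the $Z_iS^\top$. Then $0\preceq I-W_\Gamma\preceq P$. For a column $x$ of $X$, both $\|Px\|^2$ and $\|Pe\|^2$ are $O_P(nk)$. Hence $X_{\mathcal S_0}^\top W_\Gamma X_{\mathcal S_0}/N\to I$ uniformly in $\Gamma$.

Given $(e,Z,S,R)$, the variable $x^\top(I-W_\Gamma)e/\sqrt N$ is Gaussian with variance at most $\|Pe\|^2/N=O_P(k/m)$. Its Lipschitz constant in $\Gamma$ is whp polynomial in $N$. A net of size $N^{Ck^2}$ bounds its supremum by $O_P\{(k^3\log N/m)^{1/2}\}=o_P(1)$. Finally, $|e|^2\to\tau_0^2+\bar\lambda$, which is the variance of ordinary least squares.

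(c) We use the notation of Lemma A.4 and its proof. It suffices to show that both inequalities in (15) are strict, because (4) and (5) are obtained from the three functions there by setting $t=x/\alpha$.

Equality on the right of (15) would force $\xi_t(x)=x/(\bar\lambda+t)$, by (16). Testing against $x^3$ would give $(1+c)\int x^2d\mu_t=\int x^4d\mu_t/(\bar\lambda+t)$. The first two Marchenko–Pastur moments are $\bar\lambda+t$ and $\operatorname{Var}(H)+(1+c)(\bar\lambda+t)^2$. This would require $\operatorname{Var}(H)=0$.

The gap on the left of (15) is $\lim\mathbb E|E|^2$, where $E=\mathbb E(B\mid Y,\Sigma)-\mathbb E(B\mid Y)$. The matrix $\mathbb E(B\mid Y)Y^\top$ is symmetric, and $\mathbb E(B\mid Y,\Sigma)=Y-t(\Sigma+tI)^{-1}Y$. So the antisymmetric part of $EY^\top$ has mean squared norm
$$
\frac{t^2n}4\sum_{i,j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i+t)(\lambda_j+t)}\asymp n^3 .
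$$
If the gap were zero, bounded moments of $\|Y\|_{\rm op}/\sqrt n$ and $|E|$ would give $\mathbb E\|EY^\top\|^2=o(n^3)$, a contradiction. The inequality $\Delta_{\rm iso}<\tau_0^2+\bar\lambda$ is immediate from (5).

For the example, compute $M$ using a covariance of rank $r\sim\varpi q$. Truncating $Y$ to rank $r$ has squared error at most $8rt\|G\|_{\rm op}^2$. Hence $M(t)\le8\varpi(1+\sqrt c)^2t\le\alpha t/2$, and (4) gives $\Delta\le2\tau_0^2$. Dividing (5) by $x$ gives $\bar\lambda\le\Delta_{\rm iso}+\alpha\bar\lambda$. ∎

### A.4 Inner Products of Posterior Draws

**Lemma A.1.** *Assume (A1)–(A4). For each $K$ and $\delta>0$ there is $\kappa>0$ such that the set (8) satisfies $\langle1_{\mathcal G^c}\rangle\le e^{-\kappa N}$ whp. If $w,w'$ are independent draws of $\epsilon/\tau^2$ from the posterior given $(e,Z)$, then $[w,w']\to1/\Delta$ in probability.*

*Proof.* The first claim follows from Lemma A.7 and the transfer principle. For the second, condition on a design for which Lemma A.7 holds, with $2L$ in place of $L$. Let $\chi$ be any function of $(e,Z)$ and of independent randomization, with $|\chi|\le C$. We claim that for small $\eta>0$, uniformly in $\theta$,
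$$
2[\chi,w]-|\chi|^2\le1/\Delta(\theta)+C\eta\qquad\text{outside a }P_\theta\text{-negligible event}. \tag{11}
$$

Split $\epsilon=\epsilon_1+\epsilon_2$ into independent Gaussian vectors with variances $\tau^2-\eta$ and $\eta$. Put $\theta'=(\Lambda,\tau^2-\eta)$, and let $\varphi_\eta$ be the $\mathcal N(0,\eta I)$ density. The density of $\epsilon_2$ given $e$ is $p_{\theta'}(e-\epsilon_2)\varphi_\eta(\epsilon_2)/p_\theta(e)$. The ratio of $\varphi_\eta(\epsilon_2-\eta\chi)$ to this density has mean one. By Markov's inequality, outside a negligible event,
$$
[\chi,\epsilon_2]-\frac\eta2|\chi|^2+\frac1N\log p_\theta(e)-\frac1N\log p_{\theta'}(e-\epsilon_2)\le\eta^2 .
$$

The vector $\epsilon_2-\eta w$ is centered Gaussian and independent of $(e,w,\chi)$. We may therefore replace $[\chi,\epsilon_2]$ by $\eta[\chi,w]$, with error at most $\eta^2$ outside a negligible event. By Lemma A.7, we may likewise replace the two logarithmic terms by $\mathcal E(\theta')-\mathcal E(\theta)$. Lemma A.6 and the monotonicity of $\tau^2/\Delta$ in Lemma A.4 give
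$$
\mathcal E(\theta)-\mathcal E(\theta')\le\frac\eta{2\Delta(\theta)}\cdot\frac{\tau^2}{\tau^2-\eta}.
$$
This proves (11).

By the transfer principle, (11) holds whp when $e\sim P_{\theta_0}$ and $(\theta,w)$ is a posterior draw. Take $K$ so large that $\sup_\theta|\Delta_K(\theta)-\Delta(\theta)|\le\eta$. Lemma A.7 and the transfer principle give $[w,\psi]\to1$ and $|\psi|^2-\Delta_K(\theta)\to0$. Since also $|\psi|^2\to\Delta_K$, both $|\psi|^2$ and $\Delta(\theta)$ are within $3\eta$ of $\Delta$ whp.

Apply (11) to $\chi=\psi/\Delta\pm\sqrt\eta\,(w'-\psi/\Delta)$, set to zero if its norm exceeds a large constant. This is allowed because $w'$ can be generated from $(e,Z)$ and independent randomization. Expanding gives
$$
\big|[w-\psi/\Delta,\ w'-\psi/\Delta]\big|\le C\sqrt\eta\qquad\text{whp}.
$$
Thus $|[w,w']-1/\Delta|\le C\sqrt\eta$ whp, and $\eta$ is arbitrary. ∎

### A.5 Linearization of the Residual Map

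**Lemma A.2.** *Assume (A1)–(A3), fix $K$, and let $s'\log(ep/s')=o(N)$ and $\delta_N\to0$. Uniformly over $s'$-sparse $u,v$ with $\|u\|=1$ and $\|v\|\le\delta_N$,*
$$
[Xu,\ \psi(e+Xv)-\psi(e)]=u^\top v+o_P(1)\|v\|+O_P(1/N).
$$

*Proof.* Compose $\psi$ with the projection onto a large ball $\{|e|\le C\}$. Whp this changes none of the values in the statement. By Lemma A.3, it makes $\psi$ bounded and globally Lipschitz. The case $\|v\|<1/N$ is then immediate.

Write $v=\sigma\bar v$ with $\|\bar v\|=1$, and set $F=[Xu,\psi(e+\sigma X\bar v)-\psi(e)]/\sigma$. Given $(e,Z)$, Gaussian integration by parts gives
$$
\mathbb E_XF=u^\top\bar v\ \frac{\operatorname{div}\psi_\sigma(e)}N,\qquad\psi_\sigma(e)=\mathbb E_g\psi(e+\sigma g),\quad g\sim\mathcal N(0,I).
$$
The gradient of $F$ in $(Xu,X\bar v)$ has norm at most $C(\|Xu\|+\|X\bar v\|)/N$. By Gaussian concentration on a ball, any fixed deviation of $F$ from its mean is negligible.

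Whp, $F$ is Lipschitz in $(u,\bar v,\log\sigma)$ on each pair of supports, with a common constant. A net of fixed mesh has $e^{o(N)}$ points and uses $O(\log N)$ values of $\sigma\in[1/N,\delta_N]$. It remains to show that $\operatorname{div}\psi_\sigma/N\to1$ uniformly over these values.

The second-order Stein identity (Bellec and Zhang, 2021), applied given $(B,Z)$, states that
$$
\mathbb E(\epsilon^\top\psi_\sigma-\tau_0^2\operatorname{div}\psi_\sigma)^2=\tau_0^2\,\mathbb E\|\psi_\sigma\|^2+\tau_0^4\,\mathbb E\operatorname{tr}\{(\nabla\psi_\sigma)^2\}\le CN .
$$
Also $|\psi_\sigma-\psi|\le C\sigma$, and $[\epsilon,\psi]\to\tau_0^2$ by Lemma A.5. Chebyshev's inequality and a union bound finish the proof. ∎

### A.6 Auxiliary Results

Here (A1)–(A3) hold with a generic spectrum $H$ and error variance $\tau^2$. A function is *smooth* if its first two derivatives are bounded and continuous. For odd smooth $f$, the map $Y\mapsto f(Y)$ is $\|f'\|_\infty$-Lipschitz in Frobenius norm. Its divergence is (Candès et al., 2013)
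$$
|n-q|\sum_j\frac{f(x_j)}{x_j}+\sum_jf'(x_j)+\sum_{i<j}\Big\{\frac{f(x_i)-f(x_j)}{x_i-x_j}+\frac{f(x_i)+f(x_j)}{x_i+x_j}\Big\}.
$$
Consequently, uniformly in $Y$,
$$
(nq)^{-1}\operatorname{div}f(Y)=(\gamma/c)\,\mathcal D_{\mu_Y}(f)+o(1). \tag{12}
$$

**Lemma A.3.** *Fix $K$. On the set where $|e|\le C$, $\max_i\|Z_i\|_{\rm op}\le C$, and $\theta\in\Theta$, both $\psi$, in the norm $|\cdot|$, and $N^{-1}\log p_\theta(e\mid Z)$ are bounded and Lipschitz with respect to*
$$
|e-e'|+\max_i\|Z_i-Z_i'\|_{\rm op}+\|\Lambda^{1/2}-\Lambda'^{1/2}\|_{\rm op}+|\tau-\tau'|. \tag{13}
$$
*The constants do not depend on $n$.*

*Proof.* The functions $\phi_i\phi_j$, $\phi_j(x)/x$, and the divided differences of $\phi_j$ are bounded and Lipschitz. The vector of singular values is 1-Lipschitz in Frobenius norm. So the coefficients of the ridge problem in Step 2(b), and its solution, are bounded and Lipschitz in $Y^\ell$. Every other operation in Step 2 is Lipschitz on bounded sets.

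For fixed $O$, the covariance of $e$ has its spectrum in a fixed compact subset of $(0,\infty)$ and is Lipschitz in operator norm. The claim therefore holds for each Gaussian log-density, uniformly in $O$. Mixing over $O$ preserves it. ∎

For the next lemma, let $Y=B+\sqrt t\,G$, where $G$ is an independent standard Gaussian matrix and $\Sigma$ has Haar eigenvectors. Then $\mu_Y$ converges to the symmetric law $\mu_t$ with density $\rho_t(x)=(c/\gamma)|x|\varrho_t(x^2)$ (Silverstein, 1995). For odd smooth $f$ and $g(x)=x-f(x)$, Stein's lemma, (12), and the Gaussian Poincaré inequality give
$$
|B-f(Y)|^2\to\mathcal R(f,t):=t+\frac\gamma c\Big\{\int g^2d\mu_t-2t\,\mathcal D_{\mu_t}(g)\Big\} \tag{14}
$$
in probability and in mean.

**Lemma A.4.**

*(a) $\mathbb E|B-\mathbb E(B\mid Y)|^2\to M(t)=\inf_f\mathcal R(f,t)$. In particular, $M$ is nondecreasing and*
$$
\int\frac{\lambda t}{\lambda+t}\,dH\le M(t)\le\frac{\bar\lambda t}{\bar\lambda+t}. \tag{15}
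$$
*For each $\varepsilon>0$, one finite set of odd smooth functions attains the infimum to within $\varepsilon$, for all $H$ on $[0,L]$ and all $t$ in a given compact subset of $(0,\infty)$.*

*(b) $M(t)/t$ is nonincreasing. Equation (4) has a unique solution, $\tau^2/\Delta$ is nondecreasing in $\tau^2$, and for all $x>0$,*
$$
|\tau^2+M(x/\alpha)-\Delta|\le(1-\tau^2/\Delta)\,|x-\Delta| .
$$

*Proof. Step 1: the limiting spectrum.* The matrix $Y$ has the law of $(\Sigma+tI)^{1/2}$ times a standard Gaussian matrix. Hence $\mu_t$ has bounded support and no atom at zero. Its support avoids a neighborhood of zero when $c\ne1$.

By Silverstein and Choi (1995), wherever $\varrho_t(x)>0$ we have $\varrho_t(x)=\operatorname{Im}v/(\pi c)$, for a complex $v$ satisfying
$$
xv=c-1-c\int\{1+(\lambda+t)v\}^{-1}dH(\lambda).
$$
Taking imaginary parts gives $\int|1+(\lambda+t)v|^{-2}dH\le x/(ct)$. The same equation and Cauchy–Schwarz then give $x\operatorname{Im}v\le(cx/t)^{1/2}$. Therefore $\rho_t\le C/\sqrt t$.

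*Step 2: the best spectral rule.* Define
$$
\mathsf h_t(x)=\text{p.v.}\int\frac{\rho_t(x')}{x-x'}\,dx',\qquad\xi_t(x)=\frac{|1-c|}x+2\gamma\,\mathsf h_t(x),\qquad f_t^*(x)=x-t\xi_t(x).
$$
Antisymmetry of the Hilbert transform gives $\mathcal D_{\mu_t}(g)=\int g\,\xi_t\,d\mu_t$. For a density in $L^3$ we have $\int\mathsf h_t^2\rho_t=(\pi^2/3)\int\rho_t^3$ (Voiculescu, 1993). When $c\ne1$, symmetry gives $2\int x^{-1}\mathsf h_t\,d\mu_t=-(\int x^{-1}d\mu_t)^2=0$. A change of variables in (3) now shows that
$$
\frac\gamma c\int\xi_t^2d\mu_t=\frac\gamma c\Big\{(1-c)^2\int\frac{d\mu_t}{x^2}+\frac{4\pi^2\gamma^2}3\int\rho_t^3\Big\}=J(t).
$$
Completing the square in (14) gives
$$
\mathcal R(f,t)=M(t)+\frac\gamma c\int(f-f_t^*)^2d\mu_t. \tag{16}
$$
Thus $\inf_f\mathcal R(f,t)=M(t)$, and the upper limit of the Bayes risk is at most $M(t)$.

*Step 3: the Bayes rule.* We have $\mathbb E(B\mid Y)=t\nabla\Psi(Y)$, where
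$$
\Psi(Y)=\log\mathbb E_B\exp\{\operatorname{tr}(Y^\top B)/t-\|B\|^2/(2t)\}.
$$
This function is convex and invariant under left and right orthogonal transformations. The gradient of such a function has the singular vectors of $Y$, with nonnegative coefficients in the same order as the singular values (Lewis, 1995). Also $\|\mathbb E(B\mid Y)\|_{\rm op}\le\mathbb E(\|B\|_{\rm op}\mid Y)\le C\sqrt n$ whp. So whp $\mathbb E(B\mid Y)=\hat f(Y)$ for a random odd nondecreasing $\hat f$ bounded by $C$.

Bounded nondecreasing functions on $[-C,C]$ are covered by finitely many brackets of arbitrarily small $L^2(dx)$ width. The endpoints can be taken smooth and nondecreasing, by mollifying staircases on a grid. Since $\rho_t$ is bounded, the widths are whp small in $L^2(\mu_Y)$ too. Take the odd parts of the lower endpoints. This gives a finite set $\mathcal F_\varepsilon$ of odd smooth nondecreasing functions with $\min_{\mathcal F_\varepsilon}|\hat f(Y)-f(Y)|\le\varepsilon$ whp. By (14),
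$$
\liminf_n\{\mathbb E|B-\mathbb E(B\mid Y)|^2\}^{1/2}\ge\min_{f\in\mathcal F_\varepsilon}\mathcal R(f,t)^{1/2}-\varepsilon\ge M(t)^{1/2}-\varepsilon .
$$

Together with Step 2, this proves the convergence and the uniform approximation in (a). The Bayes risk increases with $t$. The bounds (15) follow by revealing $\Sigma$ and by using a linear rule. By (16), $f_t^*$ is an $L^2(\mu_t)$ limit of nondecreasing functions, so it is nondecreasing $\mu_t$-almost everywhere.

*Step 4: monotonicity.* For an even test function $\varphi$, the gradient of $\sum_j\varphi(x_j)$ in $Y$ is $\varphi'(Y)/n$. The heat equation and (12) give
$$
\frac d{dt}\int\varphi\,d\mu_t=\frac12\int\varphi'\xi_t\,d\mu_t .
$$
For odd $\varphi$ both sides vanish. The distribution function $F_t(x)$ of $\mu_t$ therefore has locally integrable weak derivatives $\partial_xF=\rho_t$ and $\partial_tF=-\xi_t\rho_t/2$.

Let $Q_t$ be the quantile function, and let $\vartheta\ge0$ be $C^1$ with compact support in $(0,1)$. Set
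$$
\mathcal A(t)=\int\vartheta(F_t(x))\,dx=-\int_0^1\vartheta'Q_t\,du=\int\vartheta\,dQ_t .
$$
The chain rule for Sobolev functions gives
$$
\mathcal A'(t)=-\frac1{2t}\int_0^1\vartheta'(u)\{Q_t(u)-f_t^*(Q_t(u))\}\,du\le\frac{\mathcal A(t)}{2t},
$$
because $f_t^*\circ Q_t$ is nondecreasing. So the measure $dQ_t/\sqrt t$ is nonincreasing in $t$. The same holds for the density $Q_t'/\sqrt t$ of its absolutely continuous part and, by symmetry, for $|Q_t|/\sqrt t$. Since
$$
\int\rho_t^3=\int_0^1(Q_t')^{-2}du,\qquad\int x^{-2}d\mu_t=\int_0^1Q_t^{-2}du,
$$
the function $tJ(t)=1-M(t)/t$ is nondecreasing.

The two monotonicity properties make $M$ continuous. The ratio $\{\tau^2+M(x/\alpha)\}/x$ decreases strictly from $\infty$ to $0$, so $\Delta$ is unique and increases with $\tau^2$. The identity $\tau^2/\Delta=1-M(\Delta/\alpha)/\Delta$ shows that this ratio is nondecreasing. Finally, the two properties give $|M(x/\alpha)-M(\Delta/\alpha)|\le|x-\Delta|M(\Delta/\alpha)/\Delta$, which is the last claim. ∎

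**Lemma A.5.** *Run Step 2 of Algorithm 1 from $r^0=e$. For each $K$ there is a constant $\Delta_K$ such that, in probability,*
$$
|\psi|^2\to\Delta_K,\qquad[\psi,\epsilon]\to\tau^2,\qquad|B-\hat B^K|^2\to\Delta_K-\tau^2 .
$$
*As $K\to\infty$, $\Delta_K\to\Delta$ uniformly over $H$ on $[0,L]$ and $\tau^2\in[1/L,L]$.*

*Proof.* Set $d_0=\tau^2+\bar\lambda$. Let $f_\ell$ be the function from Step 2(b), with $\mu_{d_\ell/\alpha}$ in place of $\mu$ and $d_\ell$ in place of $|r^\ell|^2$. Define
$$
\omega_\ell=(\gamma/c)\,\mathcal D_{\mu_{d_\ell/\alpha}}(f_\ell),\qquad d_{\ell+1}=\tau^2+\mathcal R(f_\ell,d_\ell/\alpha),\qquad\Delta_K=d_K .
$$

By Fourier expansion in $2\arctan x$, the span of the $\phi_j$ is dense among odd $C^1$ functions on any compact interval. Compare the ridge solution with approximations to the finite set in Lemma A.4(a). This gives $0\le d_{\ell+1}-\tau^2-M(d_\ell/\alpha)\le\varepsilon_K$ whenever $d_\ell\in[1/L,2L+1]$, with $\varepsilon_K\to0$ uniformly. For large $K$ the recursion stays in that interval. Lemma A.4(b) then gives
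$$
|\Delta_K-\Delta|\le L(1-\tau^2/\Delta)^K+\varepsilon_K\Delta/\tau^2 .
$$
Since $\Delta/\tau^2\le1+L^2$, the last claim follows.

For the limits in probability, we adapt the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011) to $n$ separate blocks. We first build an ideal process and then build the design from it, in the spirit of Lu (2021) and Reeves (2025). By rotation invariance we may fix $\Sigma$. Write $P\simeq Q$ when $|P-Q|\to0$ in probability.

*The ideal process.* Take independent standard Gaussian matrices $\Xi^\ell\in\mathbb R^{m\times n}$ and $\Omega^\ell\in\mathbb R^{q\times n}$. Start from $D^0=B$ and define successively
$$
D^\ell\simeq\sum_{j\le\ell}a_{\ell j}U^j,\qquad R^\ell=\epsilon+\sum_{j\le\ell}a_{\ell j}\Xi^j\simeq\sum_{j\le\ell}a'_{\ell j}V^j,
$$
$$
G^\ell=\alpha^{-1/2}\sum_{j\le\ell}a'_{\ell j}\Omega^j,\qquad D^{\ell+1}=B-f_\ell(B+G^\ell).
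$$
The matrices $U^\ell,V^\ell$ and the deterministic coefficients come from Gram–Schmidt orthonormalization with respect to the limits of $[\cdot,\cdot]$. If a residual has limiting norm zero, its coefficient is zero and a fresh standard Gaussian matrix serves as the new basis element.

Every matrix here is a Lipschitz function of independent Gaussian matrices. Their inner products concentrate by the Poincaré inequality, so the required limits exist along subsequences. This suffices, because the limits in the lemma do not depend on the subsequence. By (14) and induction, $|R^\ell|^2\to d_\ell$ and $|D^\ell|^2\to d_\ell-\tau^2$, and $G^\ell$ has independent $\mathcal N(0,d_\ell/\alpha)$ entries. Also $[R^\ell,\epsilon]\to\tau^2$.

The joint law of the ideal matrices is invariant under a common right rotation, and their operator norms are at most $C\sqrt n$ whp. For two of them, $P$ and $Q$, the entry $(P^\top Q)_{ii}$ is thus distributed as a quadratic form in an independent uniform unit vector. Its conditional variance is $O(\|P^\top Q\|_{\rm op}^2/n)$. Hence the $i$th columns satisfy
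$$
[P_i,Q_i]=[P,Q]+o_P(1). \tag{17}
$$

*The design.* Fix a subject $i$. Orthonormalize $U_i^0,U_i^1,\dots$ into $u^0,u^1,\dots$, and $V_i^0,V_i^1,\dots$ into $v^0,v^1,\dots$. Let $\mathsf P_\ell$ and $\mathsf Q_\ell$ project onto the orthogonal complements of $u^0,\dots,u^\ell$ and of $v^0,\dots,v^\ell$, with $\mathsf P_{-1}=I$ and $\mathsf Q_{-1}=I$. With a fresh standard Gaussian matrix $\tilde Z_i$, define
$$
\sqrt q\,Z_i=\sum_{\ell=0}^K\big\{\mathsf Q_{\ell-1}\Xi_i^\ell(u^\ell)^\top+v^\ell(\mathsf P_\ell\Omega_i^\ell)^\top\big\}+\mathsf Q_K\tilde Z_i\mathsf P_K .
$$

The variables are revealed in the order $U^0,\Xi^0,V^0,\Omega^0,U^1,\dots$. Given everything before $\Omega^K$, the last two terms sum in law to $\mathsf Q_{K-1}\tilde Z_i\mathsf P_K$. Adding the $\Xi^K$ term gives $\mathsf Q_{K-1}\tilde Z_i\mathsf P_{K-1}$ in law, given everything before $\Xi^K$. These identities hold jointly over $i$. By backward induction, the $Z_i$ have the law in (A2) and are independent of $(B,\epsilon)$.

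The construction gives the exact identities
$$
\sqrt q\,Z_iu^\ell=\mathsf Q_{\ell-1}\Xi_i^\ell+\sum_{j<\ell}v^j\,(\Omega_i^j)^\top u^\ell,\qquad\sqrt q\,Z_i^\top v^\ell=\mathsf P_\ell\Omega_i^\ell+\sum_{j\le\ell}u^j\,(\Xi_i^j)^\top v^\ell .
$$
The projections remove vectors of norm $O_P(1)$. By (17), we may replace $\sqrt q\,u^\ell$ by $U_i^\ell$, $\sqrt m\,v^\ell$ by $V_i^\ell$, and column inner products by their averages. The normalized errors tend to zero in probability, have the same law for every $i$, and are whp uniformly bounded. Averaging over $i$ gives
$$
\mathcal ZU^\ell\simeq\Xi^\ell+\alpha^{-1/2}\sum_j[\Omega^j,U^\ell]V^j,\qquad\alpha^{-1}\mathcal Z^*V^\ell\simeq\alpha^{-1/2}\Omega^\ell+\sum_j[\Xi^j,V^\ell]U^j .
$$
The sums may run over all $j\le K$, because the added terms vanish by independence.

Stein's lemma and (12) give $[\Omega^j,D^{\ell+1}]\to-\alpha^{-1/2}a'_{\ell j}\omega_\ell$. Also $[\Xi^j,R^\ell]\to a_{\ell j}$. By linearity,
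$$
R^0\simeq e,\qquad\alpha^{-1}\mathcal Z^*R^\ell\simeq G^\ell+D^\ell,\qquad R^{\ell+1}\simeq\epsilon+\mathcal ZD^{\ell+1}+\alpha^{-1}\omega_\ell R^\ell .
$$
These are the equations of Algorithm 1. Its steps are Lipschitz, so induction gives $r^\ell\simeq R^\ell$, $Y^\ell\simeq B+G^\ell$, and $B-\hat B^\ell\simeq D^\ell$. ∎

**Lemma A.6.** *The function $\mathcal E_n(\tau^2)=-N^{-1}\mathbb E\log p_\theta(e\mid Z)$ is concave. It converges to a function $\mathcal E$ with $\mathcal E'(\tau^2)=1/(2\Delta)$, and $\mathcal E_n'\to\mathcal E'$.*

*Proof.* We use an area argument of the kind in Montanari and Tse (2006) and Reeves and Pfister (2019). In a Gaussian channel, the derivative of the mutual information in $1/t$ is half the Bayes squared error (Guo et al., 2005). Lemma A.4 therefore gives
$$
\frac{I(B;B+\sqrt t\,G)}{nq}\to i(t):=\frac12\int_t^\infty\frac{M(u)}{u^2}\,du .
$$
Define
$$
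\mathcal I(\alpha)=\min_{t>0}\Big\{i(t)+\frac12\Big(\alpha\log\frac{\alpha t}{\tau^2}+\frac{\tau^2}t-\alpha\Big)\Big\}.
$$
The derivative in $t$ is $\{\alpha t-\tau^2-M(t)\}/(2t^2)$, so the unique minimizer is $t=\Delta/\alpha$. The envelope theorem gives
$$
\partial_\alpha\mathcal I=\tfrac12\log(\Delta/\tau^2),\qquad\partial_{\tau^2}\mathcal I=\tfrac\alpha2(\Delta^{-1}-\tau^{-2}).
$$
Also $0\le\mathcal I(\alpha)\le i(\tau^2/\alpha)$, so $\mathcal I(0+)=0$.

Let $I_n(j)=(nq)^{-1}I(B;e\mid Z)$ when every subject has $j$ observations. Let $\mathrm{mse}_n(j)\le L$ be the corresponding Bayes error per entry of $B$. The Gaussian maximum entropy bound for one more observation per subject gives
$$
I_n(j+1)-I_n(j)\le\frac1{2q}\log\Big\{1+\frac{\mathrm{mse}_n(j)}{\tau^2}\Big\}.
$$
For any ratio $a>0$, Lemma A.5, with $\hat B^K$ projected onto a large ball, gives $\limsup\mathrm{mse}_n(\lfloor aq\rfloor)\le\Delta(a)-\tau^2$. By the reverse Fatou lemma, whenever $m_1/q\to\alpha_1$ and $m_2/q\to\alpha_2>\alpha_1\ge0$,
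$$
\limsup\{I_n(m_2)-I_n(m_1)\}\le\mathcal I(\alpha_2)-\mathcal I(\alpha_1). \tag{18}
$$
Taking $m_1=0$ shows that $\limsup I_n(m)\le\mathcal I(\alpha)$.

For large $\alpha_2$, whp every $Z_i$ has least singular value at least $\sqrt{\alpha_2}-2$. From $e$ one can then simulate $B+\sqrt t\,G$ with $t=\tau^2/(\sqrt{\alpha_2}-2)^2$. Since $M(u)\le u$,
$$
\liminf I_n(m_2)\ge i(t)\ge\mathcal I(\alpha_2)-\log\frac{\sqrt{\alpha_2}}{\sqrt{\alpha_2}-2}.
$$
Use (18) with $m_1=m$ and let $\alpha_2\to\infty$. This gives $I_n(m)\to\mathcal I(\alpha)$.

Hence $\mathcal E=\mathcal I/\alpha+\frac12\{1+\log(2\pi\tau^2)\}$, whose derivative is $1/(2\Delta)$. Each $\mathcal E_n$ is concave by de Bruijn's identity, since Fisher information decreases under convolution. Derivatives of concave functions converge wherever the limit is differentiable. ∎

Write $\Delta(\theta)$, $\Delta_K(\theta)$, and $\mathcal E(\theta)$ for the limits above, evaluated at $\tau^2$ and the empirical distribution of $\Lambda$.

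**Lemma A.7.** *Fix $K$ and $\delta>0$. There is $\kappa>0$ such that, whp over $Z$, the following holds for all $\theta\in\Theta$. With $P_\theta(\cdot\mid Z)$-probability at least $1-e^{-\kappa N}$, the statistics*
$$
|\epsilon|^2,\qquad[\psi,\epsilon],\qquad|\psi|^2,\qquad-N^{-1}\log p_\theta(e\mid Z)
$$
*are within $\delta$ of $\tau^2$, $\tau^2$, $\Delta_K(\theta)$, and $\mathcal E(\theta)$, respectively.*

*Proof.* Restrict to $\max_i\|Z_i\|_{\rm op}\le C$. Project $e$ and $\epsilon$ onto large balls, which changes them only on a negligible event. By Lemma A.3, each statistic $F$ is then bounded and Lipschitz. Write $B=O\Lambda^{1/2}W$ with $W$ standard Gaussian. We remove the randomness in three stages.

Given $(O,Z)$, the statistic is $C/\sqrt N$-Lipschitz in $(W,\epsilon)$. Its fixed deviations from $\mathbb E_\theta(F\mid O,Z)$ are therefore negligible.

Next, $\mathbb E_\theta(F\mid O,Z)$ is $C/\sqrt q$-Lipschitz in $O$, in Frobenius norm. A 1-Lipschitz function on $SO(q)$ deviates from its mean by $x$ with probability at most $2e^{-qx^2/C}$ (Meckes, 2019). Since $q^2\asymp N$, fixed deviations from $\mathbb E_\theta(F\mid Z)$ are negligible too. Both bounds are uniform in $\theta$.

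Finally, $\mathbb E_\theta(F\mid Z)$ is Lipschitz in $(\theta,Z)$ for the metric (13). The entries of $Z$ have variance $1/q$, so its fixed deviations have probability at most $e^{-\kappa q}$. Ordered spectra have nets of fixed mesh and of size polynomial in $q$, because a rounded spectrum is determined by finitely many multiplicities. A union bound gives $\sup_\theta|\mathbb E_\theta(F\mid Z)-\mathbb E_\theta F|\to0$ in probability.

By Lemmas A.3, A.5, and A.6, $\mathbb E_{\theta_n}F$ has the stated limit along every sequence whose spectral distributions and error variances converge. A diagonal argument shows that this limit is continuous in $(H,\tau^2)$. The set of such pairs is compact, so the convergence is uniform in $\theta$. ∎
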